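\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bpi}{{\bm\pi}}
\newcommand{\bV}{{\bm V}}
\newcommand{\bP}{{\bm{\mathcal{P}}}}
\newcommand{\bR}{{\bm{\mathcal{R}}}}
\newcommand{\bC}{{\bm{\mathcal{C}}}}
\newcommand{\oV}{\overline{\bm V}{}}
\newcommand{\oL}{\overline{\bm L}{}}
\newcommand{\oP}{\overline{\bP}{}}
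\newcommand{\oR}{\overline{\bR}{}}
\newcommand{\hP}{\widehat{\bP}{}}
\newcommand{\hR}{\widehat{\bR}{}}
\newcommand{\ov}{\overline{V}{}}
\newcommand{\hL}{\widehat{L}{}}

\title{A Short Proof of the Sample Complexity of\\ Hierarchical Best Policy Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC guarantee of Jonsson, Kaufmann, Tedeschi and Steccanella for their hierarchical reinforcement learning algorithm HBPI-UCRL. The algorithm and the assumptions are unchanged. One comparison lemma for truncated Bellman recursions handles both levels of the hierarchy, and a telescoping sum over the observed visit counts bounds the stopping time. The resulting bound implies the original one, and for small failure probability it is smaller by a factor equal to the episode length. The same argument covers sparse rewards, provided that the low-level value estimates are truncated at one. We show by example that the sparse-reward guarantee can fail without this truncation.
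\end{abstract}

\section{Introduction}

Hierarchical reinforcement learning (HRL) splits a long task into short subproblems. A high-level policy decides which subproblem to attempt next, and a low-level policy attempts it. When both levels are learned at once, each update at the low level changes the semi-Markov decision process (SMDP) faced by the high level.

\citet{J26} introduced the algorithm HBPI-UCRL for this setting. Their main result (their Theorem~4.1) says that, under two conditions on the subproblems, it identifies an $\varepsilon$-accurate hierarchical policy with probability $1-\delta$ in $\widetilde\cO(SA\bH^4H^6/\varepsilon^2)$ episodes.\footnote{As in their paper, $\widetilde\cO$ gives the leading term as $\delta\to0$, without logarithms. The theorems below display all terms.} Here $S$, $A$ and $H$ are the number of states, the number of actions and the horizon of a subproblem, and $\bH$ is the high-level horizon. Their proof draws on twelve lemmas in six appendices. It bounds distances between two families of multi-step distributions at each level, passes through three auxiliary high-level value functions, and converts visit counts to pseudo-counts.

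We prove the theorem without any of these objects, using two observations. First, the values and exit probabilities that have to be compared all solve recursions of the form $u_h=c\wedge(r_h+P_hu_{h+1})$. One induction compares any two such solutions, at either level. Second, the bonuses met during an episode are bounded, on every sample path, by a multiple of the increase in $\sum_{s,a}\sqrt{n(s,a)}$, where $n$ counts visits. Their sum telescopes, so only one scalar per episode has to be compared with its expectation. Beyond elementary facts, the proof uses only the inequalities of Ville and Pinsker. It also gives the better rate $\widetilde\cO(SA\bH^3H^5/\varepsilon^2)$.

Sections~\ref{sec:rl} and~\ref{sec:hrl} recall the setting. Section~\ref{sec:alg} defines the algorithm and states the results, and Section~\ref{sec:related} traces the ingredients to earlier work. Appendices~\ref{app:compare}--\ref{app:main} contain the whole proof of the main theorem. The last two appendices concern sparse rewards only.

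\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$, and $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$. For a distribution $p$, a Markov kernel $P$ and a function $\varphi$, let $p\varphi=\sum_xp(x)\varphi(x)$ and $(P\varphi)(x)=P(\cdot|x)\varphi$. Inequalities between functions are pointwise.

\section{Reinforcement Learning}\label{sec:rl}

Consider a set $\cS$ of $S\ge2$ states, a set $\cA$ of $A$ actions, an unknown kernel $\cP:\cS\times\cA\to\Delta(\cS)$ and a horizon $H\ge2$. A policy $\pi$ is a sequence of maps $\pi_h:\cS\to\cA$, $h\in[H]$. For a known reward $\cR:\cS\times\cA\to[0,1]$, let $V_h^\pi(s;\cR)$ be the expected reward that $\pi$ collects in steps $h,\dots,H$ from $s_h=s$. Let $\nu^\pi(\cdot|s)$ be the law of the final state $s_{H+1}$ given $s_1=s$.

\textbf{Confidence sets.} Fix $\delta\in(0,1)$. Let $n^t(s,a)$ be the number of visits to $(s,a)$ in the first $t$ episodes, and $\widehat\cP^t(\cdot|s,a)$ the empirical law of the states that followed. The \emph{bonus} of the pair is
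\[
B^t(s,a)=2\wedge\sqrt{\frac{2\beta(n^t(s,a))}{n^t(s,a)}},\qquad
\beta(n)=\log\frac{2SA}{\delta}+(S-1)\log\Big(e\Big(1+\frac n{S-1}\Big)\Big).
\]
An unvisited pair has bonus $2$ and the uniform empirical law. Define
\begin{align*}
\cC^t(s,a)&=\big\{p\in\Delta(\cS):\|p-\widehat\cP^t(\cdot|s,a)\|_1\le B^t(s,a)\big\},\\
\cE&=\big\{\cP(\cdot|s,a)\in\cC^t(s,a)\text{ for all }t,s,a\big\}.
\end{align*}

\textbf{Optimistic planning.} Given $\cR$, start from $\ov^t_{H+1}=\hL^t_{H+1}=0$ and compute
\begin{align}
\ov^t_h(s)&=\max_a\Big[\cR(s,a)+\max_{p\in\cC^t(s,a)}p\ov^t_{h+1}\Big],\label{eq:lowV}\\
\hL^t_h(s)&=2\wedge\Big[B^t(s,\pi^{t+1}_h(s))+\widehat\cP^t(\cdot|s,\pi^{t+1}_h(s))\,\hL^t_{h+1}\Big],\label{eq:lowL}
\end{align}
where $\pi_h^{t+1}(s)$ is a maximizing action in \eqref{eq:lowV}. Here and below, ties are broken by any fixed rule. This is the planning step of BPI-UCRL \citep{K21}, in the form used by \citet{J26}.

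\section{Hierarchical Reinforcement Learning}\label{sec:hrl}

We use the model of \citet{J26}. The full, or \emph{flat}, task has a finite state space $\Sigma$, an initial state $\sigma_1$, a known reward $\cY:\Sigma\times\cA\to[0,1]$ and horizon $N=\bH H$. Known maps $\bm g:\Sigma\to\bm{\cS}$ and $g:\Sigma\to\cS$ extract a high-level state and a local state, and a known map $f:\bm{\cS}\times\cS\to\Sigma$ recombines them. Write $\cY_{\bm s}(s,a)=\cY(f(\bm s,s),a)$. There are $K$ subproblems, all with kernel $\cP$ and horizon $H$, and with known rewards $\cR^1,\dots,\cR^K$ in $[0,1]$.

A \emph{hierarchical policy} $(\bpi,\pi)$ comprises maps $\bpi_\bh:\Sigma\to[K]$, $\bh\in[\bH]$, and one policy $\pi^k$ per subproblem. An episode consists of $\bH$ blocks. If block $\bh$ begins in $\sigma$, the learner selects $k=\bpi_\bh(\sigma)$ and runs $\pi^k$ under $\cP$ for $H$ steps from $g(\sigma)$. The next block begins in $f(\bm g(\sigma),s_{H+1})$. The blocks thus form an SMDP with transitions and rewards
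\[
\bP^\pi(D|\sigma,k)=\nu^{\pi^k}\big(\{s':f(\bm g(\sigma),s')\in D\}\,\big|\,g(\sigma)\big),\qquad
\bR^\pi(\sigma,k)=V_1^{\pi^k}(g(\sigma);\cY_{\bm g(\sigma)}),
\]
where $D\subseteq\Sigma$. Let $\bV_\bh^{\bpi,\pi}$ be the value function of $\bpi$ in this SMDP. The benchmark is $\bV^*_\bh=\max_\bpi\bV_\bh^{\bpi,\pi^*}$, where each $\pi^{*,k}$ is optimal for $\cR^k$ from every state.

\begin{assumption}[\citealp{J26}, Assumption 3.1]\label{ass}
Let $k\in[K]$, let $\pi^{*,k}$ be optimal for $\cR^k$, and let $\pi^k$ be any policy. For all $\bm s\in\bm{\cS}$ and $s\in\cS$, the gap $G=V_1^{\pi^{*,k}}(s;\cR^k)-V_1^{\pi^k}(s;\cR^k)$ satisfies
\[
\|\nu^{\pi^k}(\cdot|s)-\nu^{\pi^{*,k}}(\cdot|s)\|_1\le2G,\qquad
|V_1^{\pi^k}(s;\cY_{\bm s})-V_1^{\pi^{*,k}}(s;\cY_{\bm s})|\le G.
\]
\end{assumption}

\section{The HBPI-UCRL Algorithm}\label{sec:alg}

HBPI-UCRL pools the $N$ transitions of each episode into the counts $n^t$. After $t\ge0$ episodes, it solves \eqref{eq:lowV}--\eqref{eq:lowL} for each reward $\cR^k$, obtaining $\ov^{t,k}$, $\pi^{t+1,k}$ and $\hL^{t,k}$. Let $\hP^t$ and $\hR^t$ be defined like $\bP^{\pi^{t+1}}$ and $\bR^{\pi^{t+1}}$, with $\widehat\cP^t$ in place of $\cP$. In terms of the \emph{width} $w^t(\sigma,k)=H\hL_1^{t,k}(g(\sigma))$, set
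\[
\oR^t=\hR^t+3w^t,\qquad
\bC^t(\sigma,k)=\big\{p\in\Delta(\Sigma):\|p-\hP^t(\cdot|\sigma,k)\|_1\le5w^t(\sigma,k)\big\}.
\]
Starting from $\oV^t_{\bH+1}=\oL^t_{\bH+1}=0$, the algorithm computes
\begin{align}
\oV^t_\bh(\sigma)&=\max_k\ N\wedge\Big[\oR^t(\sigma,k)+\max_{p\in\bC^t(\sigma,k)}p\oV^t_{\bh+1}\Big],\label{eq:highV}\\
\oL^t_\bh(\sigma)&=2\wedge\Big[10\,w^t(\sigma,\bpi_\bh^{t+1}(\sigma))+\oP^t_\bh(\cdot|\sigma)\,\oL^t_{\bh+1}\Big],\label{eq:highL}
\end{align}
where $\bpi_\bh^{t+1}(\sigma)$ and $\oP^t_\bh(\cdot|\sigma)$ are the maximizing $k$ and $p$ in \eqref{eq:highV}. Episode $t+1$ is played with $(\bpi^{t+1},\pi^{t+1})$. The output is $(\widehat\bpi,\widehat\pi)=(\bpi^{\tau+1},\pi^{\tau+1})$, where
\[
\tau=\inf\big\{t\ge0:\oL^t_1(\sigma_1)\le\varepsilon/(6N)\big\}.
\]

\textbf{General rewards.} All values lie in $[0,N]$, so only $\varepsilon\le N$ is of interest.

\begin{theorem}\label{thm:main}
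Let $\varepsilon\in(0,N]$ and let Assumption~\ref{ass} hold. With probability larger than $1-\delta$, HBPI-UCRL stops, its output satisfies $|\bV_1^*(\sigma_1)-\bV_1^{\widehat\bpi,\widehat\pi}(\sigma_1)|\le\varepsilon$, and
\begin{equation}\label{eq:new}
\tau+1=\cO\Big(\frac{SA\bH^3H^5}{\varepsilon^2}\Big(\bH H+\log\frac{SA}\delta+S\log\frac{SA\bH^4H^6}{\varepsilon^2}\Big)\Big).
\end{equation}
\end{theorem}

Since $\log(SA\bH H/\delta)\ge1$, a term-by-term comparison shows that \eqref{eq:new} implies
\[
\tau=\cO\Big(\frac{SA\bH^4H^6}{\varepsilon^2}\Big(\log\frac{SA\bH H}\delta+S\log\Big(\frac{SA\bH^5H^7}{\varepsilon^2}\log\frac{SA\bH H}\delta\Big)\Big)\Big),
\]
which is the bound in Theorem~4.1 of \citet{J26}.

The proof is in Appendix~\ref{app:main}. Let $m_t$ be the expected sum of the bonuses $B^t$ met in episode $t+1$, given the past. We show that on $\cE$, for every $t$,
\begin{equation}\label{eq:sandwich}
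\frac{|\bV_1^*(\sigma_1)-\bV_1^{\bpi^{t+1},\pi^{t+1}}(\sigma_1)|}{N+1}\ \le\ \oL^t_1(\sigma_1)\ \le\ 40H\,m_t .
\end{equation}
The left inequality makes the output accurate. The right one makes the algorithm stop, because under any sampling rule $m_t$ must soon be small.

\textbf{Sparse rewards.} \citet{J26} also consider tasks in which no possible episode, of the flat task or of a subproblem, earns more than $1$. Their argument rests on the following property, which we take as our hypothesis:
\begin{equation}\label{eq:sparse}
\text{all true values }V_h^{\pi^k}(s;\cR^k),\ V_h^{\pi^k}(s;\cY_{\bm s})\text{ and }\bV_\bh^{\bpi,\pi}(\sigma)\text{ are at most }1.
\end{equation}
Their \emph{sparse variant} uses the width $w^t(\sigma,k)=\hL_1^{t,k}(g(\sigma))$, and replaces $N$ by $1$ in \eqref{eq:highV} and in the stopping rule. We add one change. The \emph{truncated sparse variant} also takes the minimum with $1$ at each step of \eqref{eq:lowV}, and at each step of the empirical Bellman recursion that computes $\hR^t$.

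\begin{theorem}\label{thm:sparse}
Let $\varepsilon\in(0,1]$ and let Assumption~\ref{ass} and \eqref{eq:sparse} hold. With probability larger than $1-\delta$, the truncated sparse variant stops, its output satisfies $|\bV_1^*(\sigma_1)-\bV_1^{\widehat\bpi,\widehat\pi}(\sigma_1)|\le\varepsilon$, and
\[
\tau+1=\cO\Big(\frac{SA\bH H}{\varepsilon^2}\Big(\bH H+\log\frac{SA}\delta+S\log\frac{SA\bH^2H^2}{\varepsilon^2}\Big)\Big).
\]
\end{theorem}

This bound implies the one of order $\widetilde\cO(SA\bH^2H^2/\varepsilon^2)$ in Theorem~4.2 of \citet{J26}. That theorem is stated without the added truncation, and we do not prove it in that form. Its proof applies the reward bound $1$ to episodes of the optimistic model, which need not be possible in the true one. Appendix~\ref{app:counter} shows that some change is necessary.

\begin{proposition}\label{prop:counter}
There is a sparse-reward task satisfying Assumption~\ref{ass}, with $\bV_1^*(\sigma_1)=1$, on which the untruncated sparse variant with $\varepsilon=1/4$, any $\delta$, and ties broken by smallest index never returns a policy of value above $1/2$.
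\end{proposition}

\section{Related Work}\label{sec:related}

The model, the assumption, the algorithm and the original guarantee are due to \citet{J26}, and theirs is the only earlier proof that we know of. We keep their way of using Assumption~\ref{ass}, namely a triangle inequality through the true dynamics of the current subproblem policies (their Lemmas~D.1 and~D.2). Other theory for HRL addresses different questions. For example, \citet{W20} bound Bayesian regret under repeated substructure, and \citet{S26} give convergence rates for average-reward Q-learning over given options.

Lemma~\ref{lem:compare} is a form of the simulation lemma \citep{KS02}. Its closest relative is the analysis of RF-UCRL by \citet{K21}, which builds on \citet{F94}. There, a truncated recursion bounds value errors by induction, and a one-step change of kernel moves it to the true dynamics. \citet{J26} use the latter step too. Our formulation allows two kernels, two rewards, a terminal function and a cap on the values. This is what lets one statement replace their bounds on multi-step distributions and their auxiliary value functions.

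Summing bonuses over observed counts is standard in regret analysis \citep{JOA10,AOM17}. The exponential moment bound in Lemma~\ref{lem:bonus} is also standard; \citet[Lemma~F.4]{DLB17} give a version for indicators. \citet{K21} and \citet{J26} apply such a bound to every count before summing, which leads to pseudo-counts. In the latter paper the conversion multiplies $\beta$ by $N$. We sum first and apply the bound once, and $N$ is then only added to $\beta$. Lemma~\ref{lem:event} follows from Proposition~1 of \citet{J20}. We include a version of their mixture argument to keep the paper self-contained.

\section{Discussion}

The argument also applies without a hierarchy. The flat version of BPI-UCRL in \citet{J26} stops when $\hL_1^t(s_1)\le\varepsilon/(2H)$. On $\cE$, Lemma~\ref{lem:compare} bounds its suboptimality by $H\hL_1^t(s_1)$ and gives $\hL_1^t(s_1)\le2m_t$. Lemma~\ref{lem:bonus} with $N=H$ and $\eta=\varepsilon/(4H)$ then yields $\widetilde\cO(SAH^3/\varepsilon^2)$ episodes. This is the order that \citet{K21} stated for stationary kernels and that \citet{J26} called into question. The flat and hierarchical bounds therefore both gain one factor of the episode length, and their ratio is unchanged. We make no claim that the exponents in \eqref{eq:new} are optimal.

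\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{AOM17}
M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem[Dann et~al.(2017)]{DLB17}
C.~Dann, T.~Lattimore and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}, 2017.

\bibitem[Fiechter(1994)]{F94}
C.-N. Fiechter. Efficient reinforcement learning. In \emph{COLT}, 1994.

\bibitem[Jaksch et~al.(2010)]{JOA10}
T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Jonsson et~al.(2020)]{J20}
A.~Jonsson, E.~Kaufmann, P.~M\'enard, O.~Darwiche Domingues, E.~Leurent and M.~Valko. Planning in Markov decision processes with gap-dependent sample complexity. In \emph{NeurIPS}, 2020.

\bibitem[Jonsson et~al.(2026)]{J26}
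A.~Jonsson, E.~Kaufmann, G.~Tedeschi and L.~Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, July 2026.

\bibitem[Kaufmann et~al.(2021)]{K21}
E.~Kaufmann, P.~M\'enard, O.~Darwiche Domingues, A.~Jonsson, E.~Leurent and M.~Valko. Adaptive reward-free exploration. In \emph{ALT}, 2021.

\bibitem[Kearns and Singh(2002)]{KS02}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Saha et~al.(2026)]{S26}
K.~Saha, A.~Deb, A.~Jonsson and D.~Basu. Non-asymptotic convergence of average-reward Q-learning with options. arXiv:2610.20347, 2026.

\bibitem[Wen et~al.(2020)]{W20}
Z.~Wen, D.~Precup, M.~Ibrahimi, A.~Barreto, B.~Van Roy and S.~Singh. On efficiency in hierarchical reinforcement learning. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Comparing Recursive Functions}\label{app:compare}

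The error functions \eqref{eq:lowL} and \eqref{eq:highL} have a common form. Given Markov kernels $Q_h$ and functions $b_h\ge0$ on a finite set, for $h\in[J]$, let
\[
L_{J+1}=0,\qquad L_h=2\wedge(b_h+Q_hL_{h+1}).
\]
Call a sequence of kernels $P=(P_h)$ \emph{admissible} if $\|P_h(\cdot|x)-Q_h(\cdot|x)\|_1\le b_h(x)$ for all $h$ and $x$.

\begin{lemma}\label{lem:compare}
Let $P$ and $P'$ be admissible.
\begin{enumerate}
\item[(i)] Let $c,\rho\ge0$, and let $r_h,r'_h\ge0$ satisfy $|r_h-r'_h|\le\rho b_h$. Suppose that $u_{J+1}=u'_{J+1}$ takes values in $[0,c]$ and that
\[
u_h=c\wedge(r_h+P_hu_{h+1}),\qquad u'_h=c\wedge(r'_h+P'_hu'_{h+1}).
\]
Then $|u_h-u'_h|\le(c+\rho)L_h$ for all $h$.
\item[(ii)] If $(x_h)$ is the Markov chain with kernels $P$ and $x_1=x$, then $L_1(x)\le2\,\E\sum_{h=1}^Jb_h(x_h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $0\le\varphi\le c$, then
\begin{equation}\label{eq:holder}
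|(P_h-Q_h)\varphi|=|(P_h-Q_h)(\varphi-c/2)|\le cb_h/2,
\end{equation}
and likewise for $P'$. We prove (i) by backward induction, the case $h=J+1$ being trivial. All $u_h$ and $u'_h$ lie in $[0,c]$, and truncation does not increase distances. Hence
\begin{align*}
|u_h-u'_h|&\le|r_h-r'_h|+|(P_h-Q_h)u_{h+1}|+|(P'_h-Q_h)u'_{h+1}|+Q_h|u_{h+1}-u'_{h+1}|\\
&\le(c+\rho)(b_h+Q_hL_{h+1}).
\end{align*}
Also $|u_h-u'_h|\le c\le2(c+\rho)$, which completes the induction. For (ii), apply \eqref{eq:holder} to $\varphi=L_{h+1}$ with $c=2$. This gives $L_h\le2b_h+P_hL_{h+1}$, which we iterate.
\end{proof}

\section{Two High-Probability Events}\label{app:events}

Nothing in this appendix depends on the hierarchy. We consider any sampling rule that runs forever and draws $N$ transitions from $\cP$ per episode, at adaptively chosen state-action pairs.

\begin{lemma}\label{lem:event}
The event $\cE$ has probability at least $1-\delta/2$.
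\end{lemma}

\begin{proof}
Fix $(s,a)$ and let $p=\cP(\cdot|s,a)$. Let $n$ be the current number of visits to the pair, and $n_j$ the number that led to state $j$. Start from $M=1$. Whenever a new visit leads to $j$, multiply $M$ by $(n_j+1)/((n+S)p_j)$ and then update the counts. This factor has conditional mean at most $1$, so $M$ is a nonnegative supermartingale. By Ville's inequality, $M\le2SA/\delta$ at all times, except with probability $\delta/(2SA)$. After $n\ge1$ visits, with $\hat p_j=n_j/n$,
\[
\frac1M=\binom{n+S-1}{S-1}\cdot\frac{n!}{\prod_jn_j!}\prod_j\hat p_j^{\,n_j}\cdot e^{-n\mathrm{KL}(\hat p\|p)}
\le\Big(e\Big(1+\frac n{S-1}\Big)\Big)^{S-1}e^{-n\mathrm{KL}(\hat p\|p)},
\]
because the middle factor is a multinomial probability. So $M\le2SA/\delta$ implies $n\mathrm{KL}(\hat p\|p)\le\beta(n)$. Pinsker's inequality $\|\hat p-p\|_1^2\le2\mathrm{KL}(\hat p\|p)$, the trivial bound $2$ and a union bound over $(s,a)$ finish the proof.
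\end{proof}

Let $\cF_t$ be the history of the first $t$ episodes. The total bonus met in episode $t+1$ and its conditional mean are
\[
X_t=\sum_{s,a}B^t(s,a)\big(n^{t+1}(s,a)-n^t(s,a)\big)\in[0,2N],\qquad m_t=\E[X_t\mid\cF_t].
\]

\begin{lemma}\label{lem:bonus}
For $\eta\in(0,1]$, let $C=100SAN/\eta^2$ and
\[
T=T(\eta)=\big\lceil2C\big(N+\log(2SA/\delta)+S\log(2eCN)\big)\big\rceil.
\]
With probability larger than $1-\delta/2$, some $t\in\{0,\dots,T-1\}$ has $m_t\le\eta$.
\end{lemma}

\begin{proof}
Let $\gamma=\beta(NT)+N$. Fix $t<T$ and a pair $(s,a)$, and write $B$, $n$, $n'$ for the values of $B^t$, $n^t$, $n^{t+1}$ at this pair. Since $n'\le n+N$, we have $B^2n'\le2\beta(n)+4N\le4\gamma$. Therefore
\[
B(n'-n)\le2B\sqrt{n'}\,\big(\sqrt{n'}-\sqrt n\big)\le4\sqrt\gamma\,\big(\sqrt{n'}-\sqrt n\big).
\]
The right side telescopes in $t$. By Cauchy--Schwarz, on every sample path,
\begin{equation}\label{eq:path}
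\sum_{t<T}X_t\le4\sqrt\gamma\sum_{s,a}\sqrt{n^T(s,a)}\le4\sqrt{\gamma SANT}.
\end{equation}

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E[e^{-X_t/(2N)}\mid\cF_t]\le1-m_t/(4N)\le e^{-m_t/(4N)}$. Thus $\exp\big(\sum_{t<T}(m_t-2X_t)/(4N)\big)$ has mean at most $1$. By Markov's inequality and \eqref{eq:path}, with probability larger than $1-\delta/2$,
\begin{equation}\label{eq:mean}
\sum_{t<T}m_t\le2\sum_{t<T}X_t+4N\log(2/\delta)\le8\sqrt{\gamma SANT}+4\gamma N.
\end{equation}

It remains to check that $T$ is large enough. The inequality $\log(ex)\le\log y+x/y$, with $x=1+NT/(S-1)$ and $y=2CN\ge1$, gives
\[
\gamma\le N+\log(2SA/\delta)+S\log(2eCN)+T/(2C)\le T/C.
\]
Hence $\gamma SAN\le\eta^2T/100$, and the right side of \eqref{eq:mean} is at most $0.8\eta T+0.04\eta^2T<\eta T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let the sampling rule continue after $\tau$; this affects neither $\tau$ nor the output. To prove \eqref{eq:sandwich}, fix $t$ and a history of $t$ episodes for which $\cP(\cdot|s,a)\in\cC^t(s,a)$ for all $(s,a)$. We drop the superscripts $t$ and $t+1$.

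\textbf{The low level.} Fix $k$. Apply Lemma~\ref{lem:compare} with $Q_h(\cdot|s)=\widehat\cP(\cdot|s,\pi^k_h(s))$ and $b_h(s)=B(s,\pi^k_h(s))$, so that $L=\hL^k$. Three kernels for $\pi^k$ are admissible: the empirical one, the true one, and the optimistic one that attains the maximum in \eqref{eq:lowV}. Low-level values never exceed $H$, so inserting the cap $H$ leaves their recursions unchanged. Fix $\sigma$, put $s=g(\sigma)$, and omit the argument $(\sigma,k)$. We use part (i) three times, always with $\rho=0$.
\begin{itemize}
\item Compare the optimistic and true kernels, with reward $\cR^k$ and $c=H$. This gives $\ov^k_1(s)-V_1^{\pi^k}(s;\cR^k)\le w$.
\item Compare the empirical and true kernels, with reward $\cY_{\bm g(\sigma)}$ and $c=H$. This gives $|\hR-\bR^\pi|\le w$.
\item Compare the same two kernels, with zero reward, $c=1$, and the indicator of $\{s':f(\bm g(\sigma),s')\in D\}$ as terminal function. This gives $|\hP(D)-\bP^\pi(D)|\le\hL_1^k(s)\le w$ for every $D\subseteq\Sigma$, so $\|\hP-\bP^\pi\|_1\le2w$.
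\end{itemize}
The true kernel is a candidate in \eqref{eq:lowV}, so backward induction gives $\ov^k_1(s)\ge V_1^{\pi^{*,k}}(s;\cR^k)$. By the first item, the gap in Assumption~\ref{ass} is at most $w$. Mapping two laws through $f(\bm g(\sigma),\cdot)$ cannot increase their distance, so the assumption yields $\|\bP^\pi-\bP^{\pi^*}\|_1\le2w$ and $|\bR^\pi-\bR^{\pi^*}|\le w$. With the other two items and the triangle inequality, we get for every $(\sigma,k)$
\begin{equation}\label{eq:valid}
\bP^\pi,\ \bP^{\pi^*}\in\bC,\qquad\bR^\pi,\ \bR^{\pi^*}\in[\,\oR-5w,\ \oR\,].
\end{equation}

\textbf{The high level.} Now apply Lemma~\ref{lem:compare} with $Q_\bh=\oP_\bh$ and $b_\bh(\sigma)=10w(\sigma,\bpi_\bh(\sigma))$, so that $L=\oL$. Each set $\bC$ has diameter at most $10w$. Hence $\oP$ and, by \eqref{eq:valid}, the kernels $\bP^\pi$ and $\bP^{\pi^*}$ under $\bpi$ are admissible. From \eqref{eq:valid} and $\bV^*\le N$, backward induction in \eqref{eq:highV} gives $\bV^*\le\oV$. Thus
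\[
\bV_1^{\bpi,\pi^*}\le\bV_1^*\le\oV_1.
\]
The functions $\bV^{\bpi,\pi^*}$, $\bV^{\bpi,\pi}$ and $\oV$ solve the recursion of part (i) with $c=N$ and these admissible kernels. Their rewards differ by at most $5w$, so we may take $\rho=1$. Both ends of the last display are therefore within $(N+1)\oL_1$ of $\bV_1^{\bpi,\pi}$, and so is the middle term. This is the left inequality of \eqref{eq:sandwich}.

For the right inequality, let $\sigma_\bh$ be the state in which block $\bh$ of the next episode begins, and let $k_\bh=\bpi_\bh(\sigma_\bh)$. Let $X_{t,\bh}$ be the sum of the $H$ bonuses met in that block. We use part (ii) with the true kernels, first across blocks and then inside each block:
\[
\oL_1(\sigma_1)\le20H\,\E\Big[\sum_{\bh=1}^{\bH}\hL_1^{k_\bh}(g(\sigma_\bh))\Bigm|\cF_t\Big]
\le40H\,\E\Big[\sum_{\bh=1}^{\bH}X_{t,\bh}\Bigm|\cF_t\Big]=40H\,m_t.
\]

\textbf{Conclusion.} Take $\eta=\varepsilon/(240NH)$. With probability larger than $1-\delta$, the events of Lemmas~\ref{lem:event} and~\ref{lem:bonus} both occur. Then some $t<T(\eta)$ has $\oL_1^t(\sigma_1)\le40H\eta=\varepsilon/(6N)$, so $\tau+1\le T(\eta)$. Since $C$ is a constant multiple of $SAN^3H^2/\varepsilon^2$ and $N=\bH H$, this is \eqref{eq:new}. Finally, \eqref{eq:sandwich} at $t=\tau$ bounds the error of the output by $(N+1)\varepsilon/(6N)\le\varepsilon$. \qed

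\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Repeat Appendix~\ref{app:main} with $c=1$ in every use of Lemma~\ref{lem:compare}(i). This is allowed because the estimated values are truncated at $1$ by construction, while the cap $1$ leaves the true values unchanged by \eqref{eq:sparse}. For the same reason, truncation preserves both inequalities $\ov^k\ge V^{\pi^{*,k}}(\cdot\,;\cR^k)$ and $\oV\ge\bV^*$. The three low-level estimates, and hence \eqref{eq:valid}, now hold with $w=\hL_1^k(g(\sigma))$. The high-level step gives
\[
\tfrac12\,|\bV_1^*(\sigma_1)-\bV_1^{\bpi^{t+1},\pi^{t+1}}(\sigma_1)|\le\oL_1^t(\sigma_1)\le40\,m_t.
\]
The stopping threshold is $\varepsilon/6$, so the conclusion follows as before with $\eta=\varepsilon/240$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In the example, an unreachable rewarding state inflates the optimistic values of one subproblem. That subproblem keeps proposing a useless action, and the high level stops selecting it.

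\textbf{The task.} Let $\bH=1$, $H=50$, $K=2$ and $\cA=\{1,2,3\}$. There is one high-level state, and $f$ and $g$ identify $\Sigma$ with $\cS=\{x,o,z\}$. The initial state is $x$, and every action in every state leads to $o$. The nonzero rewards are
\[
\cR^1(x,1)=1,\qquad\cR^2(x,2)=\cR^2(z,\cdot)=1,\qquad\cY(x,1)=\tfrac12,\qquad\cY(x,2)=1.
\]
Only the first step of an episode can be rewarded, so the task is sparse. All policies end in $o$, and a policy that earns a different $\cY$-reward from $\pi^{*,k}$ has gap $1$. Hence Assumption~\ref{ass} holds, and $\bV^*_1(x)=1$. The run is deterministic and $\cE$ holds.

\textbf{The two subproblem policies agree at $o$.} Fix a round and a subproblem $k$, and let $d_h=\max_s\ov^k_h(s)-\ov^k_h(o)$. The bracket in \eqref{eq:lowV} equals
\begin{equation}\label{eq:q}
q_h(s,a)=\cR^k(s,a)+\ov^k_{h+1}(o)+\tfrac12B(s,a)\,d_{h+1}.
\end{equation}
We claim that $d_h>0$ for $h\le H$. For $k=2$, the state $z$ is never visited, so $\ov^2_h(z)=H-h+1>\ov^2_h(o)$. For $k=1$, the pair $(x,1)$ maximizes $q_h$ over all pairs. This is clear for $h=H$. For $h<H$, monotonicity in the remaining horizon and induction give
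\[
q_h(x,1)\ge q_{h+1}(x,1)=\max_{s'}\ov^1_{h+1}(s')\ge q_h(s,a)\qquad\text{for }(s,a)\ne(x,1).
\]
So $\pi^1$ plays action $1$ at $x$, and $d_h=1+\theta d_{h+1}$ with $\theta=\frac12(B(x,1)-\max_aB(o,a))\in(-1,1)$. Thus $d_h=(1-\theta^{H-h+1})/(1-\theta)>0$, as claimed. By \eqref{eq:q}, both policies play at $o$ the first action of largest bonus when $h<H$, and action $1$ when $h=H$.

\textbf{Action $3$ keeps a large bonus.} Let $\lambda$ be the sum of the bonuses of these common actions at $o$ over steps $2,\dots,H$, and let $a_k=\pi_1^k(x)$. The high level selects the $k$ that maximizes
\[
1\wedge\oR(x,k)=1\wedge\big(\cY(x,a_k)+3B(x,a_k)+3\lambda\big).
\]
To see this identity, note that both sides equal $1$ if the path of $\pi^k$ contains an unvisited pair. Otherwise the empirical model is exact along the path, and $\hL_1^k(x)=2\wedge(B(x,a_k)+\lambda)$. Since $\cY(x,a_1)=1/2$, action $3$ is played at $x$ only when $B(x,3)>1/6$. One visit can at most halve a bonus, so $B(x,3)>1/12$ in every round. Consequently
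\[
\ov_1^2(x)\ge\tfrac12B(x,3)\,\ov_2^2(z)>49/24>2\qquad\text{in every round.}
\]

\textbf{The output.} An output of value above $1/2$ must select subproblem $2$. The stopping rule then requires $\hL_1^2(x)\le\varepsilon/60=1/240$. Lemma~\ref{lem:compare}(i) with $c=H$ gives $\ov_1^2(x)\le1+50/240<2$, a contradiction. \qed

\end{document}
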